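\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{microtype}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Cl}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf The Exact Limits of Best Response Learning\\ in Time-Varying Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well the Nash equilibrium of a time-varying strongly monotone game can be tracked when best responses are the only feedback. Let $\rho=L\sqrt{N-1}/m$, where $N$ is the number of agents, $L$ bounds their influence on each other, and $m$ is the monotonicity parameter. The existing tracking guarantee requires $\rho<1$. We show that the true threshold is $\rho=2$. Below it, a damped best response algorithm shrinks the error by the factor $4\rho/(4+\rho^2)$ per episode. This is exactly minimax optimal in high dimension, in every episode and for every drift budget, even among centralized randomized algorithms with unlimited memory. Above the threshold, the observed best responses can be pure noise: even if the equilibrium never moves, locating it takes a number of episodes exponential in the dimension. Finally, we prove that this transition is caused by time variation. For every $\rho$, best responses suffice to bound the tracking error by the variation of the cost functions, with a constant independent of the dimension.
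\end{abstract}

\section{Introduction}
Online convex games model self-interested agents, such as firms in a market or users of a network, that interact repeatedly while their environment changes. In strongly monotone games each episode has a unique Nash equilibrium \cite{rosen,fpbook}, and the basic question is whether the agents can follow it as it moves. Often the only available information is what each agent would have chosen against the others' last actions. This happens when decisions come from black-box solvers, or when an operator sees choices but not costs.

Best response algorithms are usually analyzed by making the best response map a contraction \cite{fp2010,scutari,lei}. Damping the update is a classical remedy when contraction fails, and it works under additional structure \cite{uryasev,caruso,hofbauer}. Strong monotonicity alone is not enough: Ghosh \cite{ghosh} constructs strongly monotone games in which even the continuous-time dynamics cycle. Richer feedback avoids this difficulty. For example, gradient methods have guarantees in time-varying games \cite{duvocelle,zhang}, and regularized best responses with a gradient correction converge in time-invariant monotone games with any Lipschitz coupling \cite{latafat}.

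The closest work is that of Wang, Shen, Zavlanos and Johansson \cite{wang}. They consider $m$-strongly monotone games in which each agent's gradient is $L$-Lipschitz in the other agents' actions. If $\rho=L\sqrt{N-1}/m<1$, they prove that the best response algorithm has tracking error $\mathcal{O}(1)+V_T/(1-\rho)^2$, where $V_T$ is the equilibrium variation. This bound is independent of the dimension, and it holds however much the costs change. They also observe that the algorithm can oscillate at $\rho=1$. This leaves open whether the restriction on $\rho$ belongs to one update rule or to best response feedback itself.

In this paper, we answer this question by solving the underlying minimax problem. Suppose that the equilibrium moves by at most $\Delta_t$ after episode $t$. We show that the smallest error that can be guaranteed in episode $t$, uniformly in the dimension, is the solution of
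\begin{align*}
R_{t+1}=q(\rho)R_t+\Delta_t,\quad
q(\rho)=\begin{cases}\frac{4\rho}{4+\rho^2},&\rho<2,\\ 1,&\rho\ge2.\end{cases}
\end{align*}
A memoryless damped update attains this value. Hence a dimension-free bound in terms of $V_T$ exists if and only if $m>\frac12L\sqrt{N-1}$. For $\rho>2$, the best constant in such a bound is exponential in the dimension. In contrast, a dimension-free bound in terms of the function variation $W_T$ exists for every $\rho$. The two variation measures of \cite{wang} therefore govern the two sides of the threshold.

The upper bound below the threshold rests on a geometric inequality for best responses (Lemma~\ref{lem:segment}), which to our knowledge is new. The lower bounds use games for which this inequality is nearly tight and whose best response is constant outside a hidden region. Hiding a random direction in high dimension is a standard device in oracle complexity \cite{nemirovski,woodworth}. The result for arbitrary $\rho$ borrows the nested restricted games of the double oracle method \cite{mcmahan}.

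Section~\ref{sec:problem} states the problem. Section~\ref{sec:TI} treats time-invariant games, and Section~\ref{sec:TV} proves the upper and lower bounds for time-varying games. Section~\ref{sec:examples} works out two Cournot examples, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Definition}\label{sec:problem}
\subsection{Online Convex Games}
A game $\Gm$ has $N\ge2$ agents. Agent $i$ chooses $x_i$ in a nonempty closed convex set $\X_i$ and pays $\Cost_i(x_i,x_{-i})$, which is continuously differentiable in $x_i$. The joint action space is $\X=\prod_i\X_i\subseteq\R^n$, and all norms are Euclidean. For $w,u\in\X$, define
\begin{align*}
\varphi(w,u)=\sum_{i=1}^N\Cost_i(w_i,u_{-i}),\quad \Phi(w,u)=\nabla_w\varphi(w,u),
\end{align*}
and let $F(x)=\Phi(x,x)$. For $\rho>0$, we write $\Gm\in\Cl(\rho)$ if there are $m>0$ and $\Lambda\le\rho m$ such that, on $\X$,
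\begin{align}
\ip{F(x)-F(x')}{x-x'}&\ge m\|x-x'\|^2,\label{eq:mono}\\
\|\Phi(w,u)-\Phi(w,u')\|&\le\Lambda\|u-u'\|.\label{eq:coupling}
\end{align}
Condition \eqref{eq:coupling} is the measure of coupling used in \cite{latafat}. If each $\nabla_i\Cost_i$ is $L$-Lipschitz in $x_{-i}$, as in \cite{wang}, then \eqref{eq:coupling} holds with $\Lambda=L\sqrt{N-1}$. We denote by $\Cl_L(\rho)\subseteq\Cl(\rho)$ the class of such games with $L\sqrt{N-1}\le\rho m$.

Since $F$ is continuous and strongly monotone, every nonempty closed convex $\K\subseteq\X$ contains a unique point $z$ with
\begin{align}\label{eq:VI}
\ip{F(z)}{w-z}\ge0\quad\text{for all }w\in\K;
\end{align}
see \cite[Thm.~2.3.3]{fpbook}. For $\K=\X$, this point is the Nash equilibrium $x^*$.

Applying \eqref{eq:mono} to profiles that differ in one block shows that $\varphi(\cdot,u)$ is $m$-strongly convex. Let $B_\K(u)$ be its minimizer on $\K$. Then $B:=B_\X$ is the joint best response map, and \eqref{eq:VI} says that $z=B_\K(z)$. For $y=B_\K(u)$ and $y'=B_\K(u')$, strong convexity and the two optimality conditions give $m\|y-y'\|^2\le\ip{\Phi(y',u')-\Phi(y',u)}{y-y'}$. Thus
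\begin{align}\label{eq:lip}
\|B_\K(u)-B_\K(u')\|\le\rho\|u-u'\|.
\end{align}

\subsection{Problem Definition}
Consider games $\Gm_1,\Gm_2,\ldots$ on $\X$ with costs $\Cost_{i,t}$, best response maps $B_t$ and equilibria $x_t^*$. The first action $x_1$ is given. In episode $t$, the profile $x_t$ is played and $y_t=B_t(x_t)$ is observed.

A \emph{response-based algorithm} chooses $x_{t+1}\in\X$ as a measurable function of $(x_1,y_1,\ldots,x_t,y_t)$ and a random seed. It may be centralized and may know all parameters of the class of games, but it has no other access to the costs. The simplest example is the damped best response algorithm
\begin{align}\label{eq:damped}
x_{i,t+1}=(1-\gamma_t)x_{i,t}+\gamma_t\,y_{i,t},\quad\gamma_t\in[0,1].
\end{align}
The algorithm of \cite{wang} is the case $\gamma_t=1$.

We write $e_t=\|x_t-x_t^*\|$. Following \cite{wang}, we measure performance by the tracking error and the dynamic regret,
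\begin{align*}
\Err(T)&=\sum_{t=1}^Te_t^2,\\
\mathrm{DR}_i(T)&=\sum_{t=1}^T\big(\Cost_{i,t}(x_t)-\Cost_{i,t}(y_{i,t},x_{-i,t})\big).
\end{align*}
We measure change by the equilibrium variation and the function variation,
\begin{align*}
V_T&=\sum_{t=1}^T\|x_{t+1}^*-x_t^*\|^2,\\
W_T&=\sum_{t=1}^T\sum_{i=1}^N\sup_{x\in\X}|\Cost_{i,t+1}(x)-\Cost_{i,t}(x)|.
\end{align*}
A finite sequence of games is extended by repeating its last game. We seek the best guarantees that any response-based algorithm can offer.

\section{Time-Invariant Games}\label{sec:TI}
We first ask what a single best response reveals about the equilibrium. Inequality \eqref{eq:lip} compares $\|B(x)-x^*\|$ with the distance from $x$ to $x^*$. The next lemma replaces $x^*$ in the latter distance by any point of the segment from $x^*$ to $B(x)$.

\begin{lemma}\label{lem:segment}
Let $\Gm\in\Cl(\rho)$, $x\in\X$ and $y=B(x)$. Then, for every $\lambda\in[0,1]$,
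\begin{align}\label{eq:segment}
\|y-x^*\|\le\rho\,\|x-(1-\lambda)x^*-\lambda y\|.
\end{align}
\end{lemma}
\begin{proof}
Translate so that $x^*=0$. By continuity, we may assume $\lambda<1$. The map $\tilde F(w)=F(w)-F(0)-mw$ is monotone and vanishes at $0$. Since $\X$ is a product of convex sets, it contains the profiles $p^i=(y_i,\lambda y_{-i})$. Their mean is $\bar p=\mu y$, where $\mu=\lambda+(1-\lambda)/N$. Monotonicity gives $\sum_i\ip{\tilde F(p^i)}{p^i}\ge0$ and
\begin{align*}
&\sum_i\ip{\tilde F(p^i)}{p^i-\bar p}\\
&\quad=\frac1{2N}\sum_{i,j}\ip{\tilde F(p^i)-\tilde F(p^j)}{p^i-p^j}\ge0.
\end{align*}
Adding these inequalities with the nonnegative weights $1-\lambda/\mu$ and $\lambda/\mu$ yields $\sum_i\ip{\tilde F(p^i)}{p^i-\lambda y}\ge0$.

The vector $p^i-\lambda y$ equals $(1-\lambda)y_i$ in block $i$ and is zero elsewhere. Moreover, block $i$ of $F(p^i)$ is block $i$ of $\Phi(y,\lambda y)$. Dividing by $1-\lambda$, we obtain
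\begin{align*}
\ip{\Phi(y,\lambda y)-F(0)}{y}\ge m\|y\|^2.
\end{align*}
The equilibrium condition gives $\ip{F(0)}{y}\ge0$, and the optimality of $y$ gives $\ip{\Phi(y,x)}{y}\le0$. Therefore,
\begin{align*}
m\|y\|^2\le\ip{\Phi(y,\lambda y)-\Phi(y,x)}{y}\le\Lambda\|x-\lambda y\|\|y\|,
\end{align*}
which proves \eqref{eq:segment}.
\end{proof}

The cases $\lambda=0$ and $\lambda=1$ show that the observable \emph{residual} $\|x-B(x)\|$ is comparable to the error:
\begin{align}\label{eq:residual}
\frac{\|x-x^*\|}{1+\rho}\le\|x-B(x)\|\le(1+\rho)\|x-x^*\|.
\end{align}
The midpoint $\lambda=1/2$ determines the best damping. For $0<\rho<2$, define
\begin{align}\label{eq:gq}
\gamma(\rho)=\frac{4-\rho^2}{4+\rho^2},\qquad q(\rho)=\frac{4\rho}{4+\rho^2}.
\end{align}
For $\rho\ge2$, set $\gamma(\rho)=0$ and $q(\rho)=1$. In both cases, $\gamma(\rho)^2+q(\rho)^2=1$.

\begin{proposition}\label{prop:contract}
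Let $\Gm\in\Cl(\rho)$ with $\rho<2$, let $x\in\X$, and let $x^+=(1-\gamma)x+\gamma B(x)$.

(a) If $\gamma=\gamma(\rho)$, then $\|x^+-x^*\|\le q(\rho)\|x-x^*\|$.

(b) For any $\gamma\in(0,1]$ with $\gamma+\rho<2$,
\begin{align*}
\|x^+-x^*\|^2\le\Big(1-\frac{\gamma(2-\gamma-\rho)}4\Big)\|x-x^*\|^2.
\end{align*}
\end{proposition}
\begin{proof}
Let $x^*=0$ and $y=B(x)$. For (a), squaring \eqref{eq:segment} with $\lambda=1/2$ gives
\begin{align*}
\ip xy\le\|x\|^2-\frac{4-\rho^2}{4\rho^2}\|y\|^2=\|x\|^2-\frac{\gamma\|y\|^2}{2(1-\gamma)}.
\end{align*}
It follows that
\begin{align*}
\|x^+\|^2&=(1-\gamma)^2\|x\|^2+2\gamma(1-\gamma)\ip xy+\gamma^2\|y\|^2\\
&\le(1-\gamma^2)\|x\|^2.
\end{align*}
For (b), put $\sigma=2-\gamma$ and $\lambda=(1-\gamma)/\sigma$. Expanding the squares and applying \eqref{eq:segment},
\begin{align*}
\|x\|^2-\|x^+\|^2&=\frac\gamma\sigma\big(\sigma^2\|x-\lambda y\|^2-\|y\|^2\big)\\
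&\ge\gamma(\sigma-\rho)\|x-\lambda y\|^2.
\end{align*}
Finally, \eqref{eq:segment} gives $\|x\|\le(1+\lambda\rho)\|x-\lambda y\|\le2\|x-\lambda y\|$.
\end{proof}

The condition $m>L\sqrt{N-1}$ of \cite{wang} is thus the case $\gamma=1$ of the condition $(2-\gamma)m>L\sqrt{N-1}$. Letting $\gamma\to0$ in (b) also shows that $\dot x=B(x)-x$ converges exponentially when $\rho<2$. The equal-speed cycles in \cite{ghosh} therefore require $\rho\ge2$.

Next, we show that the value $2$ is no barrier when the game is fixed. Suitable averages of past best responses make progress for every $\rho$, in a number of steps that does not depend on the dimension.

\begin{proposition}\label{prop:schedule}
For every $\rho>0$, there are an integer $Q$ and probability vectors $(\omega_{kl})_{0\le l<k}$, $k=1,\ldots,Q$, depending only on $\rho$, with the following property. For every $\Gm\in\Cl(\rho)$ and $x^0\in\X$, the points $x^k=\sum_{l<k}\omega_{kl}B(x^l)$ satisfy
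\begin{align*}
\min_{0\le k\le Q}\|x^k-B(x^k)\|\le\tfrac12\|x^0-B(x^0)\|.
\end{align*}
\end{proposition}
\begin{proof}
Rescale the costs so that $m=1$. Let $y^0=B(x^0)$ and $s=\|x^0-y^0\|$, and assume $s>0$. Put $\kappa=1+\rho$ and
\begin{align*}
M=\lceil512\kappa^7\rceil+2,\quad J=M^{M+1},\quad\Gamma=\lceil8\kappa^3J\rceil.
\end{align*}
Also put $\delta=1/(4\kappa)$, $\theta=1/\kappa$ and $R=\kappa s$.

A \emph{run} consists of $J$ queries $u_1,\ldots,u_J$, where $u_k$ is a convex combination of $y^0,B(u_1),\ldots,B(u_{k-1})$ whose weights are multiples of $1/\Gamma$. Our schedule performs the runs for all choices of weights, one after another. Thus $Q\le J(\Gamma+1)^{J^2}$. We show that one run succeeds.

\emph{Step 1: Choice of the run.} Given $u_1,\ldots,u_{k-1}$, let $\K_k$ be the convex hull of $y^0,B(u_1),\ldots,B(u_{k-1})$, and let $z_k$ solve \eqref{eq:VI} on $\K_k$. By \eqref{eq:mono}, \eqref{eq:VI} and the optimality of $y^0$,
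\begin{align*}
\|y^0-z_k\|^2\le\ip{F(y^0)-\Phi(y^0,x^0)}{y^0-z_k}.
\end{align*}
Hence $\|z_k-y^0\|\le\rho s$ and $\|z_k-x^0\|\le R$.

Obtain $u_k$ from $z_k$ by rounding the weights of the points $B(u_l)$ down to multiples of $1/\Gamma$ and giving the remainder to $y^0$. We claim that $\|u_k-z_k\|\le\delta s$. If this holds for all $l<k$, then \eqref{eq:lip} gives $\|B(u_l)-y^0\|\le\rho(R+\delta s)\le2\kappa^2s$. The rounding error is then at most $2\kappa^2sJ/\Gamma\le\delta s$, as claimed.

Suppose that $\|z_k-z_j\|\le\delta s$ for some $k<j$. Since $B(u_k)\in\K_j$, we have $B(u_k)=B_{\K_j}(u_k)$. Also $z_j=B_{\K_j}(z_j)$. By \eqref{eq:lip},
\begin{align*}
\|u_k-B(u_k)\|\le\kappa\|u_k-z_j\|\le2\kappa\delta s=s/2,
\end{align*}
and the run succeeds. It remains to derive a contradiction from the assumption that $\|z_k-z_j\|>\delta s$ for all $k\ne j$.

\emph{Step 2: Bounded values.} Let $u$ and $w$ lie in the convex hull of $z_1,\ldots,z_J$. Then
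\begin{align}\label{eq:range}
-\rho R^2\le\varphi(w,u)-\varphi(y^0,u)\le2\rho R^2.
\end{align}
Indeed, by convexity and the optimality of $y^0$, the difference is at least $\ip{\Phi(y^0,u)-\Phi(y^0,x^0)}{w-y^0}\ge-\rho R^2$. For the upper bound, convexity lets us take $w=z_k$. By \eqref{eq:VI}, the difference is then at most $\ip{\Phi(z_k,u)-F(z_k)}{z_k-y^0}\le2\rho R^2$.

\emph{Step 3: Descent.} Let $w\in\K_j$, $u\in\X$ and $D=\|z_j-w\|$. At $p=w+\tau(z_j-w)$ with $0\le\tau\le\theta$, inequalities \eqref{eq:mono} and \eqref{eq:VI} give $\ip{F(p)}{z_j-w}\le-(1-\tau)D^2$. By \eqref{eq:coupling},
\begin{align*}
\ip{\Phi(p,u)}{z_j-w}\le-(1-\kappa\tau)D^2+\rho\|w-u\|D.
\end{align*}
We integrate over $\tau$ and use $\rho\|w-u\|D\le D^2/4+\rho^2\|w-u\|^2$ to get
\begin{align}\label{eq:descent}
&\varphi(w+\theta(z_j-w),u)-\varphi(w,u)\nonumber\\
&\qquad\le-\tfrac\theta4\|z_j-w\|^2+\theta\rho^2\|w-u\|^2.
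\end{align}

\emph{Step 4: Blocks with close means.} Split $\{1,\ldots,J\}$ into $M$ consecutive blocks of equal length, split each block in the same way, and continue for $M$ levels. The final blocks have length $M$.

The variance of $z_k$, for a uniformly random index $k$, is at most $R^2$. By the law of total variance, one of the $M$ levels contributes at most $R^2/M$ to it. Hence there is a block, with mean $u$, whose consecutive sub-blocks $I_1,\ldots,I_M$ have means $\mu_1,\ldots,\mu_M$ satisfying $\sum_l\|\mu_l-u\|^2\le R^2$.

Let $w_1=\mu_1$ and $w_{l+1}=(1-\theta)w_l+\theta\mu_{l+1}$. Each $w_l$ is a convex combination of $\mu_1,\ldots,\mu_l$, and each mean receives total weight at most $1/\theta$ over all $l$. Therefore $\theta\sum_l\|w_l-u\|^2\le R^2$.

For $j\in I_{l+1}$, we have $w_l\in\K_j$. The average of $\|z_j-w_l\|^2$ over $I_{l+1}$ is at least the variance of that block. This variance is half the mean squared distance between two independently chosen points of the block, so it is at least $\delta^2s^2/4$. Apply \eqref{eq:descent} with $w=w_l$, average over $j\in I_{l+1}$, use convexity, and sum over $l<M$. Together with \eqref{eq:range}, this gives
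\begin{align*}
-3\rho R^2&\le\varphi(w_M,u)-\varphi(w_1,u)\\
&\le-(M-1)\theta\delta^2s^2/16+\rho^2R^2.
\end{align*}
Thus $M-1\le256\kappa^5(3\rho+\rho^2)\le512\kappa^7$, contrary to the choice of $M$.
\end{proof}

The number $Q$ is far too large for practical use. The role of Proposition~\ref{prop:schedule} is to show that the dependence on the dimension found in the next section cannot occur in a time-invariant game.

\section{Time-Varying Games}\label{sec:TV}
We now let the games change. Fix numbers $R_1>0$, $\rho_t>0$ and $\Delta_t\ge0$. We call a sequence of games \emph{admissible} if
\begin{align*}
\Gm_t\in\Cl(\rho_t),\quad e_1\le R_1,\quad\|x_{t+1}^*-x_t^*\|\le\Delta_t.
\end{align*}
Define $R_t$ by
\begin{align}\label{eq:R}
R_{t+1}=q(\rho_t)R_t+\Delta_t.
\end{align}

\begin{theorem}\label{thm:upper}
On every admissible sequence, algorithm \eqref{eq:damped} with $\gamma_t=\gamma(\rho_t)$ satisfies $e_t\le R_t$ for all $t$. If $\rho_t=\rho<2$ for all $t$ and $q=q(\rho)$, then
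\begin{align}\label{eq:errbound}
\sqrt{\Err(T)}\le\frac{e_1}{\sqrt{1-q^2}}+\frac{\sqrt{V_T}}{1-q}.
\end{align}
If, in addition, every $\Cost_{i,t}$ is $L_0$-Lipschitz in $x_i$, then
\begin{align*}
\mathrm{DR}_i(T)\le\frac{L_0(1+\rho)}{1-q}\big(e_1+\sqrt{TV_T}\big).
\end{align*}
\end{theorem}
\begin{proof}
We have $\|x_{t+1}-x_t^*\|\le q(\rho_t)e_t$. This is Proposition~\ref{prop:contract}(a) if $\rho_t<2$, and otherwise it holds because $x_{t+1}=x_t$. The triangle inequality gives $e_t\le R_t$. For constant $\rho$, it also gives
\begin{align*}
e_t\le q^{t-1}e_1+\sum_{k<t}q^{t-1-k}\|x_{k+1}^*-x_k^*\|.
\end{align*}
Taking the $\ell_2$ norm in $t$ and using Young's convolution inequality proves \eqref{eq:errbound}. Summing over $t$ instead gives $\sum_te_t\le(e_1+\sqrt{TV_T})/(1-q)$. By \eqref{eq:residual}, the regret in episode $t$ is at most $L_0(1+\rho)e_t$.
\end{proof}

In what follows, we show that $R_t$ cannot be improved. To see why the value $2$ matters, suppose that $y-x$ and $x^*-x$ are orthogonal and have equal length. Then \eqref{eq:segment} holds for all $\lambda$ exactly when $\rho\ge2$. In high dimension, a random direction is nearly orthogonal to $x^*-x$. Hence, for $\rho>2$, Lemma~\ref{lem:segment} allows a best response that is unrelated to the equilibrium. The next lemma constructs games with such responses.

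\begin{lemma}\label{lem:decoy}
Let $z,z+v\in\X$, $r>0$ and $\alpha\in(0,1)$. Let $P=\mathrm{diag}(P_1,\ldots,P_N)$, where $P_i$ is an orthogonal projection with $P_iv_i=0$. There is a game with smooth costs and equilibrium $z$ that satisfies \eqref{eq:mono} and \eqref{eq:coupling} with
\begin{align*}
m=1-\alpha,\qquad\Lambda=\frac{1+\alpha}r\max_j\|v_{-j}\|,
\end{align*}
and in which each $\nabla_i\Cost_i$ is $(1+\alpha)\|v_i\|/r$-Lipschitz in $x_{-i}$. Moreover, $B(x)=z+v$ whenever
\begin{align}\label{eq:far}
\|(P(x-z))_{-i}\|\ge r\quad\text{for all }i.
\end{align}
\end{lemma}
\begin{proof}
Choose a smooth $\psi:\R\to[0,1]$ that vanishes near $0$, equals $1$ on $[1,\infty)$, and satisfies $|\psi'|\le1+\alpha$. Write $\xi=x-z$ and $\psi_i(x)=\psi(\|(P\xi)_{-i}\|/r)$. With $H=\Lambda^2/(4\alpha)$, set
\begin{align}\label{eq:decoy}
\Cost_i(x)=\tfrac12\|\xi_i\|^2+\tfrac H2\|P_i\xi_i\|^2-\psi_i(x)\ip{v_i}{\xi_i}.
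\end{align}
Since $\psi_i$ does not depend on $x_i$, we have $\nabla_i\Cost_i(x)=\xi_i+HP_i\xi_i-\psi_i(x)v_i$. This gradient vanishes at $\xi_i=\psi_i(x)v_i$, which is feasible. Hence $B(x)_i=z_i+\psi_i(x)v_i$. In particular, $B(z)=z$, and \eqref{eq:far} implies $B(x)=z+v$.

For $h=x-x'$, we have $|\psi_i(x)-\psi_i(x')|\le(1+\alpha)\|(Ph)_{-i}\|/r$. This gives the Lipschitz constant of $\nabla_i\Cost_i$. It also gives
\begin{align*}
&\sum_i\|v_i\|^2|\psi_i(x)-\psi_i(x')|^2\\
&\quad\le\frac{(1+\alpha)^2}{r^2}\sum_j\|v_{-j}\|^2\|P_jh_j\|^2\le\Lambda^2\|Ph\|^2,
\end{align*}
which proves \eqref{eq:coupling}. Finally,
\begin{align*}
\ip{F(x)-F(x')}{h}&\ge\|h\|^2+H\|Ph\|^2-\Lambda\|Ph\|\|h\|\\
&\ge(1-\alpha)\|h\|^2,
\end{align*}
by the choice of $H$.
\end{proof}

We can now prove the main lower bound. It holds for every number of agents, within the class studied in \cite{wang}, and for games that are drawn before play begins. For $\eta\in(0,1)$, let $R_t^\eta$ be the solution of \eqref{eq:R} with $\rho_t$ replaced by $(1-\eta)\rho_t$ and with $R_1^\eta=R_1$. Note that $R_t^\eta\to R_t$ as $\eta\to0$.

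\begin{theorem}\label{thm:lower}
Let $N\ge2$, $\X_i=\R^d$, $x_1=0$, $T\ge1$ and $\eta\in(0,1)$. There is a random admissible sequence of games $\Gm_t\in\Cl_L(\rho_t)$, $t\le T$, on which every response-based algorithm satisfies
\begin{align*}
e_t\ge(1-\eta)R_t^\eta\quad\text{for all }t\le T
\end{align*}
with probability at least $1-3NT\exp(-\eta^2d/128)$.
\end{theorem}
\begin{proof}
Let $\alpha=\eta/4$, so that
\begin{align}\label{eq:slack}
\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\ge1-\eta.
\end{align}
We may assume $d\ge2/\alpha$, since the claim is vacuous otherwise. For a standard Gaussian vector $Z\in\R^k$, a fixed $w\in\R^k$ and $a\in(0,1)$, the Chernoff bounds for the chi-square distribution give
\begin{equation}\label{eq:chi}
\begin{aligned}
\Pr\big(\|Z\|\ge(1+a)\sqrt k\big)&\le\exp(-a^2k/2),\\
\Pr\big(\|Z-w\|\le(1-a)\sqrt k\big)&\le\exp(-a^2k).
\end{aligned}
\end{equation}
The second bound holds for all $w$ because, for $\tau>0$, $\mathbb{E}\exp(-\tau\|Z-w\|^2)$ is largest at $w=0$. Put $\pi=\exp(-\alpha^2d/8)=\exp(-\eta^2d/128)$.

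\emph{Step 1: Equilibria and responses.} In this proof, let $\gamma_t=\gamma((1-\eta)\rho_t)$ and $q_t=q((1-\eta)\rho_t)$. By \eqref{eq:gq},
\begin{align}\label{eq:ratio}
2\sqrt{\frac{1-\gamma_t}{1+\gamma_t}}=\min\{(1-\eta)\rho_t,2\}.
\end{align}
Draw $h_1,\ldots,h_T,g_{T+1}$ independently from $\mathcal N(0,I_d/d)$, and define backwards
\begin{align*}
g_t=\gamma_th_t+q_tg_{t+1}.
\end{align*}
Each $g_t$ has law $\mathcal N(0,I_d/d)$, and the pair $(g_t,h_t)$ is independent of $h_1,\ldots,h_{t-1}$. The vectors $h_t-g_t$ and $p_t=(h_t+g_t)/2$ are jointly Gaussian and uncorrelated, hence independent. Their covariances are $2(1-\gamma_t)I_d/d$ and $(1+\gamma_t)I_d/(2d)$.

Let $\sigma_t=R_t^\eta/((1+\alpha)\sqrt N)$ and $c_1=0$, and define
\begin{align*}
z_t=c_t+\sigma_tg_t,\quad b_t=c_t+\sigma_th_t,\quad c_{t+1}=c_t+\gamma_t\sigma_th_t.
\end{align*}
The vector $z_t$ will be each agent's equilibrium action, and $b_t$ will be its observed response. Substitution gives
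\begin{align}\label{eq:drift}
z_{t+1}-z_t=(\sigma_{t+1}-q_t\sigma_t)g_{t+1}=\frac{\Delta_t\,g_{t+1}}{(1+\alpha)\sqrt N}.
\end{align}

\emph{Step 2: The games.} Let $E$ be the event that, for all $t\le T$,
\begin{align*}
\|g_t\|\le1+\alpha,\quad\|h_t-g_t\|\le(1+\alpha)\sqrt{2(1-\gamma_t)}.
\end{align*}
By \eqref{eq:chi}, $E$ fails with probability at most $2T\pi$. If it fails, use the costs $\|x_i\|^2/2$ in every episode, which is admissible.

Otherwise, let $\Pi_t$ be the projection onto the orthogonal complement of $h_t-g_t$. Let $\Gm_t$ be the game of Lemma~\ref{lem:decoy} in which every agent has equilibrium action $z_t$, displacement $b_t-z_t$ and projection $\Pi_t$, and
\begin{align*}
r=(1-\alpha)\sigma_t\sqrt{(N-1)(1+\gamma_t)/2}.
\end{align*}
By \eqref{eq:slack} and \eqref{eq:ratio}, this game satisfies
\begin{align*}
\frac{L\sqrt{N-1}}m\le\Big(\frac{1+\alpha}{1-\alpha}\Big)^2\,2\sqrt{\frac{1-\gamma_t}{1+\gamma_t}}\le\rho_t.
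\end{align*}
On $E$, we also have $\|x_1^*\|\le R_1$, and \eqref{eq:drift} gives $\|x_{t+1}^*-x_t^*\|\le\Delta_t$ for $t<T$. Thus the sequence is always admissible.

\emph{Step 3: A simulated run.} Give the algorithm the answer $(b_t,\ldots,b_t)$ in episode $t$, whatever it plays, and call its actions $\tilde x_t$. Then $w=(\tilde x_{i,t}-c_t)/\sigma_t$ depends only on the seed and on $h_1,\ldots,h_{t-1}$. It is therefore independent of $(g_t,h_t)$.

Since $\tilde x_{i,t}-z_t=\sigma_t(w-g_t)$, the inequality
\begin{align}\label{eq:errlarge}
\|\tilde x_{i,t}-z_t\|\ge(1-\alpha)\sigma_t
\end{align}
fails with probability at most $\pi$. Next, $\Pi_tg_t=\Pi_tp_t$. Conditionally on $w$ and $h_t-g_t$, the vector $\Pi_tp_t$ is a centered isotropic Gaussian on a space of dimension $d-1$. Apply \eqref{eq:chi} with $k=d-1$ and $a=\alpha/2$, noting that $(1-\alpha/2)\sqrt{d-1}\ge(1-\alpha)\sqrt d$. We find that
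\begin{align}\label{eq:tube}
\|\Pi_t(\tilde x_{i,t}-z_t)\|\ge(1-\alpha)\sigma_t\sqrt{(1+\gamma_t)/2}
\end{align}
also fails with probability at most $\pi$.

\emph{Step 4: The actual run.} With probability at least $1-(2T+2NT)\pi\ge1-3NT\pi$, the event $E$ occurs and \eqref{eq:errlarge} and \eqref{eq:tube} hold for all $i$ and $t$. In that case, \eqref{eq:tube} implies \eqref{eq:far}, so $B_t(\tilde x_t)=(b_t,\ldots,b_t)$. By induction on $t$, the actual run coincides with the simulated one. Then \eqref{eq:errlarge} gives $e_t\ge\frac{1-\alpha}{1+\alpha}R_t^\eta\ge(1-\eta)R_t^\eta$.
\end{proof}

Letting $d\to\infty$ and then $\eta\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} identify $R_t$ as the exact minimax error in every episode. Memory, randomization and coordination give no advantage over \eqref{eq:damped}. When $\rho_t\ge2$, it is minimax optimal to ignore the best response. For the tracking error, we obtain the following characterization.

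\begin{corollary}\label{cor:threshold}
Fix $N\ge2$ and $\rho>0$. Call $A\ge0$ achievable if there is $A_0\ge0$ such that, for every $d$, some response-based algorithm on $\X_i=\R^d$ guarantees
\begin{align*}
\mathbb E\,\Err(T)\le A_0e_1^2+AV_T
\end{align*}
for all $T$ and all sequences in $\Cl_L(\rho)$. An achievable constant exists if and only if $\rho<2$. In that case, the infimum of the achievable constants is
\begin{align*}
\frac1{(1-q(\rho))^2}=\frac{(4+\rho^2)^2}{(2-\rho)^4}.
\end{align*}
\end{corollary}
\begin{proof}
If $\rho<2$, then \eqref{eq:errbound} shows that every larger constant is achievable. Conversely, let $A$ be achievable, and apply Theorem~\ref{thm:lower} with $R_1=\Delta_t=1$. Letting $d\to\infty$ and then $\eta\to0$ gives $\sum_{t\le T}R_t^2\le A_0+AT$ for every $T$. As $t\to\infty$, $R_t$ tends to $1/(1-q(\rho))$ if $\rho<2$, and to infinity otherwise.
\end{proof}

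For $\rho>2$, we may take $\eta=1-2/\rho$ and $\Delta_t=0$ in Theorem~\ref{thm:lower}. A fixed equilibrium then stays hidden for a number of episodes exponential in $d$. The next theorem shows that a large population has the same effect, even if each agent chooses a single number.

\begin{theorem}\label{thm:cube}
Let $\rho>2$, $\eta=1-2/\rho$, $N\ge2$, $d\ge1$, $\X_i=[-1,1]^d$, $n=Nd$ and $x_1=0$. For every $T$, there is a random sequence of games in $\Cl(\rho)\cap\Cl_L(\sqrt2\rho)$ with
\begin{align*}
m\ge3/4,\quad e_1^2=n,\quad V_T=0,\quad W_T\le84nT/\eta,
\end{align*}
on which every response-based algorithm satisfies $e_t^2\ge n/2$ for all $t\le T$ with probability at least $1-3NT\exp(-\eta^2n/1024)$.
\end{theorem}
\begin{proof}
Let $\alpha=\eta/4$ and $n'=(N-1)d\ge n/2$. Draw $z,b_1,\ldots,b_T$ independently and uniformly from $\{-1,1\}^n$. In episode $t$, apply Lemma~\ref{lem:decoy} with $v=b_t-z$ and $r=(1-\alpha)\sqrt{n'/2}$. Let $P$ project onto the coordinates in which $b_t$ and $z$ agree. If the condition
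\begin{align}\label{eq:vsmall}
\max_j\|v_{-j}\|\le(1+\alpha)\sqrt{2n'}
\end{align}
fails, use $v=0$ instead.

Each game has equilibrium $z$, $m=1-\alpha$ and $\Lambda\le2(1+\alpha)^2/(1-\alpha)$. It belongs to $\Cl(\rho)$ by \eqref{eq:slack}. Since $\|v_i\|\le2\sqrt d$, it also belongs to $\Cl_L(\sqrt2\rho)$. In \eqref{eq:decoy}, we have $H\le18/\eta$ and $|\Cost_i|\le(6+2H)d$ on $\X$. This gives the bound on $W_T$.

As before, let $\tilde x_t$ be the actions of the algorithm when it receives the answers $b_1,b_2,\ldots$. Then $\tilde x_t$ is independent of $(z,b_t)$. Conditionally on $\tilde x_t$, each of the quantities
\begin{align*}
\|(b_t-z)_{-i}\|^2,\quad\|(P(\tilde x_t-z))_{-i}\|^2,\quad\|\tilde x_t-z\|^2
\end{align*}
is a sum of independent terms in $[0,4]$, one per coordinate. Their means are $2n'$, at least $n'/2$, and at least $n$, respectively. By Hoeffding's inequality, a one-sided deviation of size $\tau$ in a sum of $k$ such terms has probability at most $\exp(-\tau^2/(8k))$. We use $\tau=4\alpha n'$, $\alpha n'/2$ and $n/2$, respectively. Each probability is at most $\exp(-\alpha^2n/64)$, and there are $(2N+1)T$ events.

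Outside these events, \eqref{eq:vsmall} holds, $\tilde x_t$ satisfies \eqref{eq:far}, and $\|\tilde x_t-z\|^2\ge n/2$, for all $t\le T$. Hence $B_t(\tilde x_t)=b_t$, and the actual run coincides with the simulated one.
\end{proof}

For fixed $\rho>2$, these games are well conditioned: the Hessian of each cost in the agent's own action has eigenvalues in $[1,1+18/\eta]$. Nevertheless, any guarantee $\mathbb E\,\Err(T)\le A(e_1^2+V_T)$ requires $A\ge\exp(\Omega(n))$. Also, with high probability, the tracking error is at least $\eta W_T/168$ over an exponentially long horizon. Our last theorem gives upper bounds of both forms.

\begin{theorem}\label{thm:any}
Let $\rho>0$ be arbitrary, and consider sequences of games in $\Cl(\rho)$.

(a) There is a deterministic response-based algorithm with
\begin{align*}
\Err(T)\le(2+\rho)^{\mathcal O(n)}\,(e_1^2+V_T).
\end{align*}

(b) There is a deterministic response-based algorithm such that, if all games are $m$-strongly monotone, then
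\begin{align*}
\Err(T)\le A(\rho)\,(e_1^2+W_T/m),
\end{align*}
where $A(\rho)$ depends only on $\rho$.
\end{theorem}
\begin{proof}
Both algorithms work in epochs of fixed length. An epoch starting in episode $\tau$ plays a base point $x_\tau$, observes its residual $s=\|x_\tau-y_\tau\|$, and then plays a list of trial points. The point of the epoch with the smallest observed residual becomes the next base point. Variations in the last epoch are summed only up to $T$. We use $\kappa=1+\rho$ and the following fact for nonnegative sequences, which results from squaring and summing:
\begin{align}\label{eq:sum}
a_{k+1}\le\frac{a_k}2+c_k\ \Longrightarrow\ \sum_{k\le l}a_k^2\le2a_1^2+4\sum_{k<l}c_k^2.
\end{align}

(a) Fix a $1/(2\kappa^4)$-net $U$ of the unit ball of $\R^n$ with $|U|\le(1+4\kappa^4)^n$. The trial points are the projections onto $\X$ of $x_\tau+\kappa su$, $u\in U$. Let $D$ be the sum of $\|x_{t+1}^*-x_t^*\|$ over the epoch.

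By \eqref{eq:residual}, some trial point is within $s/(2\kappa^3)\le e_\tau/(2\kappa^2)$ of $x_\tau^*$. Its observed residual is at most $e_\tau/(2\kappa)+\kappa D$. Applying \eqref{eq:residual} to the selected point shows that the next epoch starts with error at most $e_\tau/2+(\kappa^2+1)D$. Every error within the epoch is at most $(1+\kappa^2)e_\tau+D$. By the Cauchy--Schwarz inequality, the values $D^2$ sum to at most $(|U|+1)V_T$. Now \eqref{eq:sum} gives $\Err(T)=\mathcal O(\kappa^8|U|^2)(e_1^2+V_T)$.

(b) The trial points follow the schedule of Proposition~\ref{prop:schedule}, using the observed responses:
\begin{align*}
x_{\tau+k}=\sum_{l<k}\omega_{kl}\,y_{\tau+l},\quad k=1,\ldots,Q.
\end{align*}
Below, $C$ denotes constants that depend only on $\rho$. Let $W$ be the contribution of the epoch to the function variation, and let $\zeta=\sqrt{2W/m}$. For $\tau\le t\le\tau+Q+1$, we have $|\varphi_t-\varphi_\tau|\le W$. Adding the strong convexity inequalities of $\varphi_t(\cdot,x)$ and $\varphi_\tau(\cdot,x)$ at their minimizers gives
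\begin{align}\label{eq:perturb}
\|B_t(x)-B_\tau(x)\|\le\zeta\quad\text{for all }x\in\X.
\end{align}

Let $x^k$ be the points that the schedule would produce from $x^0=x_\tau$ in the fixed game $\Gm_\tau$. By \eqref{eq:lip} and \eqref{eq:perturb},
\begin{align*}
\|x_{\tau+k}-x^k\|&\le\zeta+\rho\max_{l<k}\|x_{\tau+l}-x^l\|,\\
\|x^k-x^0\|&\le s+\rho\max_{l<k}\|x^l-x^0\|.
\end{align*}
Since $k\le Q$, these distances are at most $C\zeta$ and $Cs$, respectively. Thus the residual of $x^k$ in $\Gm_\tau$ is at most $Cs$, and the observed residual of $x_{\tau+k}$ differs from it by at most $C\zeta$.

By \eqref{eq:residual}, all errors in the epoch are at most $C(s+\zeta)$. By Proposition~\ref{prop:schedule} and \eqref{eq:perturb}, the next epoch starts with residual at most $s/2+C\zeta$. The first residual is at most $\kappa e_1$, and the values $\zeta^2$ sum to at most $2W_T/m$. Inequality \eqref{eq:sum} completes the proof.
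\end{proof}

In particular, sublinear function variation permits sublinear tracking error at any coupling strength. The condition $\rho<2$ is exactly what is needed for a dimension-free guarantee that depends only on the motion of the equilibrium.

\begin{remark}
(Dynamic regret and the feedback model). For $m$-strongly monotone games in $\Cl(\rho)$, strong convexity and \eqref{eq:residual} give
\begin{align*}
\sum_i\mathrm{DR}_i(T)\ge\frac{m\,\Err(T)}{2(1+\rho)^2}.
\end{align*}
Hence the total dynamic regret in Theorem~\ref{thm:cube} also grows linearly for exponentially long. Theorems~\ref{thm:lower} and~\ref{thm:cube} remain valid if the algorithm requests best responses at $k$ profiles simultaneously in each episode. The same proofs apply, with the failure probability multiplied by $k$. They do not cover successive queries within one episode, nor access to gradients or regularized responses as in \cite{duvocelle,latafat}.
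\end{remark}

\section{Analytical Examples}\label{sec:examples}
We illustrate the results with the two-agent Cournot model of \cite{wang}. Measuring quantities from the equilibrium and leaving them unconstrained, we have $\nabla_i\Cost_i(x)=a_ix_i+b_ix_{-i}$. If $b_1=-b_2$, then $m=\min_ia_i$ and $L=|b_1|$. All rates below are computed in closed form.

\subsection{Time-invariant game}
Let $a_1=a_2=1$ and $b_1=-b_2=1$, so that $\rho=1$. This is the boundary case in which \cite{wang} observes oscillation. The map $B$ is a rotation by a right angle, so the undamped iterates have period four. With $\gamma(1)=3/5$, the error is multiplied in each episode by $\sqrt{(2/5)^2+(3/5)^2}\approx0.72$. This is within the guarantee $q(1)=0.8$ of Proposition~\ref{prop:contract}.

\subsection{Time-varying games}
Let $\beta\ge1$. Take $(a_1,a_2,b_1,b_2)=(1,\beta,-\rho,\rho)$ in odd episodes and $(\beta,1,\rho,-\rho)$ in even episodes. Both games lie in $\Cl_L(\rho)$, and $V_T=0$. With a constant step $\gamma\in(0,1]$, algorithm \eqref{eq:damped} alternates between the matrix
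\begin{align*}
S=\begin{pmatrix}1-\gamma&\gamma\rho\\-\gamma\rho/\beta&1-\gamma\end{pmatrix}
\end{align*}
and its transpose. Starting from a leading eigenvector of $S^\top S$, the error is multiplied by $\|S\|$ in every episode. As $\beta\to\infty$,
\begin{align*}
\|S\|\to\frac{\gamma\rho}2+\sqrt{(1-\gamma)^2+\frac{\gamma^2\rho^2}4}.
\end{align*}
This limit exceeds $1$ exactly when $\gamma+\rho>2$. For $\rho<2$ and $\gamma=\gamma(\rho)$, it equals $q(\rho)$. Thus, for the damped algorithm, both the stability boundary and the rate in Proposition~\ref{prop:contract} are already sharp in quadratic games with two scalar actions.

\section{Conclusion}\label{sec:conclusion}
We determined the minimax error of equilibrium tracking from best responses in strongly monotone games. If $m>\frac12L\sqrt{N-1}$, a damped best response algorithm tracks the equilibrium and is exactly optimal in high dimension. Otherwise, no algorithm with this feedback has a dimension-free guarantee in terms of the equilibrium variation, although one exists in terms of the function variation.

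Two questions remain open. The first is the best dependence on $\rho$ in Theorem~\ref{thm:any}(b). The second concerns many agents with scalar actions in the class $\Cl_L(\rho)$, where our results place the threshold between $2$ and $2\sqrt2$.

\end{document}
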